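\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator*{\mean}{mean}
\newcommand{\R}{\mathbb R}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\eps}{\varepsilon}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemm}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{exam}[thm]{Example}
\newcommand{\bib}[4]{\bibitem{#1}{\sc#2: }{\it#3. }{#4.}}

\title{The fine structure of the main hub\\ in location problems with routing cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the optimal location of $N$ airports in a region of $\R^d$, with a ground cost $|x-y|^p$ and a routing cost $|x-y|^q$ for each pair of airports. As $N\to\infty$ a fraction $m$ of the airports may concentrate at a {\it main hub}, and we determine what this hub is made of. If $q\le1$, then $mN+o(N)$ airports occupy exactly the same point. If $q>1$, no two airports ever coincide, but they approach the hub doubly exponentially fast. More precisely, if $\Theta=(d+p-1)/(\min\{q,2\}-1)$ is larger than $1$, as it always is for $d\ge2$, their minimal distance lies between $\exp(-\Theta^{mN/2+o(N)})$ and $\exp(-\Theta^{mN/(2d)+o(N)})$. For $d=1$ the two rates agree.
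\end{abstract}

\section{Introduction}\label{sint}

Points that are placed in a region in order to serve it at least cost are, as a rule, evenly spaced. This paper describes how the rule fails when the points must also be connected to one another.

Let $\Omega\subset\R^d$ be a region and $\rho$ a density of resources on it. In the model with mass independent routing cost of Buttazzo, Guarino Lo Bianco and Oliviero \cite{bgo}, a system of airports $\Sigma=\{x_1,\dots,x_N\}$ solves
\be\label{pb}
\min\Big\{\int_\Omega\big(\dist(x,\Sigma)\big)^p\rho(x)\,dx+K\sum_{i,j}|x_i-x_j|^q\ :\ x_1,\dots,x_N\in\Omega\Big\}.
\ee
We allow repeated points, so that a minimizer exists.

For $K=0$ this is the classical location, or quantization, problem, which is understood at two levels. The limit density of the points is given by the $\Gamma$-convergence theorem of \cite{bjr}. At the level of single points, Gruber \cite{gr} proved that their minimal distance and their covering radius are both of order $N^{-1/d}$. Local estimates for more general densities are in \cite{glp}, and an extension to branched transport costs is in \cite{pp}.

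For $K>0$, the authors of \cite{bgo} replace \eqref{pb} by the minimization, among probabilities $\mu$ with absolutely continuous part $u\,dx$, of
\be\label{Feps}
F_\eps(\mu)=\eps\int_\Omega\frac{\rho}{u^{p/d}}\,dx+\int_{\Omega\times\Omega}|x-y|^q\,d(\mu\otimes\mu).
\ee
Here $\eps=\eps_N=C_{p,d}N^{-2-p/d}/K$, and $C_{p,d}$ is the quantization constant. They show that, as $\eps\to0$, the minimizers concentrate at a point, the {\it main hub}, and they find its position. Dirac masses also occur in minimizers of the related fast diffusion energies, see \cite{cddfh,cdfl}. These results concern measures, and a measure does not record how the points that form one of its atoms are arranged.

The question we study is what the main hub of \eqref{pb} looks like from close by. Is it one site or many, and in the second case how far apart are they? To our knowledge this has not been considered before. Let $m$ be the fraction of the airports that concentrate at the hub, and let $D_N=\min_{i\ne j}|x_i-x_j|$. For $q\le1$ we show that the hub is a single site carrying $mN+o(N)$ airports. For $q>1$ the airports are distinct, and the relevant quantity is
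\be\label{theta}
\Theta=\frac{d+p-1}{s-1},\qquad s=\min\{q,2\}.
\ee
Our main result is that, when $\Theta>1$,
\be\label{main}
\frac m{2d}\log\Theta\le\liminf_{N\to\infty}\frac{\log\log(1/D_N)}N\le\limsup_{N\to\infty}\frac{\log\log(1/D_N)}N\le\frac m2\log\Theta.
\ee
Moreover $m$ is close to $1$ for small $\eps$, and equal to $1$ for fixed $K$. Thus a routing cost of the same order as the location cost is enough to turn the separation $N^{-1/d}$ into a doubly exponentially small one.

Section \ref{sloc} contains the assumptions and some estimates valid for all exponents. In Section \ref{srout} we settle the case $q\le1$ and count the airports near the hub for $q>1$. Section \ref{smain} is devoted to \eqref{main}, and Section \ref{sex} to examples.

\section{The location-routing problem}\label{sloc}

Throughout the paper $p,q>0$, the set $\Omega$ is compact and convex with nonempty interior, and $\rho$ is measurable and bounded between two positive constants. The coefficient $K$ may depend on $N$, subject to
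\be\label{range}
\kappa^{-1}N^{-2-p/d}\le K\le\kappa
\ee
for some fixed $\kappa$. This includes fixed $\eps$, fixed $K$, and all intermediate regimes. We consider any sequence of minimizers of \eqref{pb}, with $N\to\infty$, along which
$$\mu_N=\frac1N\sum_{i=1}^N\delta_{x_i}\rightharpoonup\mu,\qquad\hbox{and we set}\qquad m=\max_{x\in\Omega}\mu(\{x\}).$$
Airports are counted with multiplicity and $N$ is always large. The letters $c,C$ denote positive constants depending only on $\Omega,\rho,p,q,\kappa$, and on any parameter shown as a subscript. We put
$$V(x)=|x|^q,\qquad\beta=\frac d{d+p},\qquad\lambda=KN,\qquad\ell_N=\exp(-\sqrt N),$$
so that $cN^{-1/\beta}\le\lambda\le CN$. The length $\ell_N$ is smaller than any power of $1/N$, but only $O(\sqrt N)$ dyadic scales separate it from $1$.

By convexity, $|\Omega\cap B_r(x)|\ge cr^d$ for $x\in\Omega$ and $r\le\diam\Omega$. Projection onto $\Omega$ increases neither cost, so competitors may have airports anywhere in $\R^d$.

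We first compute the effect of moving one airport. Let
$$U(x)=2K\sum_lV(x-x_l).$$
Moving $x_j$ to $y$ changes the routing cost by
\be\label{move}
U(y)-U(x_j)-2KV(y-x_j)\le U(y)-U(x_j).
\ee
Let $\Omega_j$ be the Voronoi cell of $x_j$ in $\Omega$, with ties broken arbitrarily, let $\sigma_j=\min_{i\ne j}|x_i-x_j|$, and set
$$G_j=\int_{\Omega_j}|x-x_j|^{p-1}\rho\,dx,\qquad P_j=p\int_{\Omega_j}|x-x_j|^{p-2}(x-x_j)\rho\,dx.$$
Serving $\Omega_j$ from $x_j+v$ changes the location cost by
$$L_j(v)=\int_{\Omega_j}\big(|x-x_j-v|^p-|x-x_j|^p\big)\rho\,dx.$$
For $A\ge2$, we use Taylor's formula where $|x-x_j|\ge A|v|$ and bound each term separately elsewhere. This gives
\be\label{taylor}
|L_j(v)+P_j\cdot v|\le\frac CA|v|G_j+C(A|v|)^{d+p}.
\ee
Since $|P_j|\le pG_j$, closing the airport $x_j$ and giving its cell to the nearest airport raises the location cost by at most $C(\sigma_jG_j+\sigma_j^{d+p})$. Reopening it at a minimum point of $U$, we deduce from optimality that
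\be\label{close}
U(x_j)-\min U\le C\big(\sigma_jG_j+\sigma_j^{d+p}\big).
\ee
We shall also use the elementary inequality
\be\label{cone}
|z-te|\le|z|-t/4\qquad\hbox{if }|e|=1,\quad z\cdot e\ge|z|/2,\quad|z|\ge2t\ge0.
\ee

The next lemma says that an airport with a close neighbour can have a large cell only if it is expensive to move.

\begin{lemm}\label{split}
There is a constant $A_0\ge1$ such that, for all $t>0$ with $t\ge A_0\sigma_j$,
$$c\,tG_j\le Ct^{d+p}+\mean_{|e|=1}\big(U(x_j+te)-U(x_j)\big).$$
\end{lemm}

\begin{proof}
Move $x_j$ to $x_j+te$. A point $x_j+z$ of $\Omega_j$ is then within distance $\min\{|z|+\sigma_j,|z-te|\}$ of an airport. If $|z|\ge2t$, inequality \eqref{cone} applies to a fixed fraction of the directions $e$. The $p$-th power of the distance therefore changes on average by at most $(C\sigma_j-2ct)|z|^{p-1}$, which is at most $-ct|z|^{p-1}$ if $A_0$ is large. The points with $|z|<2t$ contribute at most $Ct^{d+p}$, both to the change of cost and to $tG_j$. We conclude by \eqref{move} and optimality.
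\end{proof}

The following is the exchange argument familiar from the case $K=0$, see \cite{gr,glp}.

\begin{lemm}\label{cover}
The covering radius $h=\max_{x\in\Omega}\dist(x,\Sigma)$ satisfies $h\ge cN^{-1/d}$ and $h^{d+p}\le C\lambda$.
\end{lemm}

\begin{proof}
Comparison of volumes gives the first bound, and also an index $j$ with $\sigma_j\le CN^{-1/d}$. We have $0\le U\le C\lambda$ on bounded sets and $N^{-(d+p)/d}\le C\lambda$. Hence Lemma \ref{split}, with $t=CA_0N^{-1/d}$, shows that closing $x_j$ costs at most $C\lambda$. Reopen it at a point $y\in\Omega$ with $\dist(y,\Sigma)=h$. This saves at least $ch^{d+p}$ on $\Omega\cap B_{h/3}(y)$, and the routing cost grows by at most $C\lambda$.
\end{proof}

\section{Routing costs}\label{srout}

We treat separately the costs that are concave functions of the distance and those that are strictly convex.

\subsection{Concave routing costs}

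\begin{thm}\label{concave}
Let $q\le1$.
\begin{itemize}
\item[i)] At most one point is occupied by more than one airport.
\item[ii)] For every $\tau>0$ there is $R>0$ such that, for $N$ large, in any family of airports of diameter at most $R$ all but at most $\tau N$ members occupy the same point.
\item[iii)] The largest number of airports occupying one point is $mN+o(N)$.
\end{itemize}
\end{thm}

\begin{proof}
Suppose that $z\ne z'$ are both multiply occupied, with $U(z')\le U(z)$. Moving one airport from $z$ to $z'$ leaves the set $\Sigma$ unchanged and lowers the routing cost, by \eqref{move}. This proves i). The upper bound in iii) follows from $\mu_N\rightharpoonup\mu$. The lower bound follows from ii), applied to a ball centered at an atom of mass $m$. It remains to prove ii), for a family with more than $\tau N$ members.

\medskip
{\it The case $q<1$.} We claim that every family $I$ of diameter at most $r\le1$ satisfies
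\be\label{pairs}
\sum_{i,l\in I}|x_i-x_l|^q\le CN^2r.
\ee
Given a nonempty $I'\subset I$, choose $j\in I'$ minimizing $\sum_{l\notin I'}V(x_j-x_l)$ and move all of $I'$ to $x_j$. The routing cost drops by at least $K\sum_{i,l\in I'}|x_i-x_l|^q$.

If $r\le h$, take $I'=I$. The location cost grows by at most
$$C\int_{|z|\le2h}\big(|z|^p-(|z|-r)_+^p\big)\,dz\le Crh^{d+p-1}\le Crh^p.$$
If $r>h$, take $I'=I\setminus I_0$, where $I_0$ is a maximal $h$-separated subfamily of $I$. The location cost grows by at most $Cr^dh^p\le Crh^p$. Moreover $\#I_0\le C(r/h)^d\le CNr$, so the pairs meeting $I_0$ contribute at most $CN^2r$ to \eqref{pairs}. In both cases the claim follows, because $h^p\le C\lambda h^{-d}\le CKN^2$ by Lemma \ref{cover}.

If $\#I\ge\tau N/2$, then by \eqref{pairs} some $i\in I$ has $\sum_{l\in I}|x_i-x_l|^q\le CNr/\tau$. Discarding the members farther than $r/4$ from $x_i$, we lose at most $CNr^{1-q}/\tau$ of them and obtain a family of diameter at most $r/2$. Choose $R$ so that $C\sum_{k\ge0}(2^{-k}R)^{1-q}\le\tau^2/2$. Starting from $r=R$, this step can be repeated indefinitely with a total loss of at most $\tau N/2$. The remaining airports coincide.

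\medskip
{\it The case $q=1$.} Put the origin at a minimum point of the convex function $U$, and order the airports by decreasing norm. There are vectors $e_l$ with $|e_l|\le1$, $\sum_le_l=0$, and $e_l=x_l/|x_l|$ when $x_l\ne0$. Hence
$$U(x)-U(0)=2K\sum_l\big(|x-x_l|+(x-x_l)\cdot e_l\big),$$
and every term is nonnegative. Partition $\R^d\setminus\{0\}$ into $C$ cones, in each of which two unit vectors differ by at most $1/2$. If $l>j$ and $x_l,x_j$ lie in the same cone, then $(x_j-x_l)\cdot e_j\ge0$, so at $x=x_j$ the $l$-th term of the sum is at least $|x_j-x_l|/2$.

Fix $0<\gamma<\min\{\tau,1\}$. Let $t_j\ge\sigma_j$ be the radius of the smallest closed ball centered at $x_j$ that contains at least $\gamma N$ airports. A maximal family of disjoint balls shows that the airports with $t_j\le r$ are covered by at most $1/\gamma$ closed balls of radius $2r$.

Call $j$ {\it good} if $t_j>0$, $x_j\ne0$, and the cone of $x_j$ contains at least $2\gamma N$ airports $x_l$ with $l>j$. At most $C\gamma N$ indices with $t_j>0$ are not good. For a good index, at least $\gamma N$ of these $x_l$ have $|x_j-x_l|\ge t_j$, so \eqref{close} gives
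\be\label{good}
\gamma\lambda t_j\le C\big(\sigma_jG_j+\sigma_j^{d+p}\big).
\ee
In particular $\sigma_j>0$. Since $U$ is $2\lambda$-Lipschitz, Lemma \ref{split} gives $G_j\le C(\sigma_j^{d+p-1}+\lambda)$, and then
$$\sigma_j\ge c_\gamma\min\big\{t_j,(\lambda t_j)^{1/(d+p)}\big\}.$$
By volume, at most $C_\gamma(1+Nr^{d-\beta})$ good indices have $r/2<t_j\le r$. Thus at most $C_\gamma(\sqrt N+NR^{d-\beta})$ of them have $\ell_N<t_j\le R$.

A good index with $t_j\le\ell_N$ has $G_j\ge c_\gamma\lambda$, by \eqref{good}. Consider those whose airports lie in one ball of center $z$ and radius $2\ell_N$. Their cells are contained in $B_{2h}(z)$, and $|x-x_j|$ is comparable to $|x-z|$ outside $B_{4\ell_N}(z)$. Therefore
$$\sum G_j\le Ch^{d+p-1}+CN\ell_N^{d+p-1}\le C\lambda N^{1/d}.$$
For $d\ge2$ their number is thus at most $C_\gamma\sqrt N$. For $d=1$ it is at most two, since an airport lying between two others in the ball has $G_j\le C\ell_N^p$.

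Every member of our family has $t_j\le R$. We have shown that all but $C\gamma N+C_\gamma(\sqrt N+NR^{d-\beta})$ of them have $t_j=0$, and these coincide by i). It suffices to choose first $\gamma$ and then $R$ small.
\end{proof}

\subsection{Strictly convex routing costs}

Let now $q>1$. The function $U$ is strictly convex and of class $C^1$, and its minimum point belongs to $\Omega$. We call this point the {\it hub} of the configuration and take it as the origin. We set $r_j=|x_j|$ and number the airports so that
$$r_0:=\diam\Omega\ge r_1\ge r_2\ge\dots\ge r_N.$$
The attraction towards the hub at distance $r$ is measured by
$$f(r)=Kr\sum_{l=1}^N(r+r_l)^{q-2}.$$
This function is increasing, $f(2r)\le Cf(r)$, and $f(r)\le C\lambda r^{s-1}$ for $r\le r_0$. Recall the standard inequalities
\begin{align*}
|\nabla V(y)-\nabla V(z)|&\le C|y-z|(|y|+|z|)^{q-2},\\
(\nabla V(y)-\nabla V(z))\cdot(y-z)&\ge c|y-z|^2(|y|+|z|)^{q-2}.
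\end{align*}
We apply them with $y=x-x_l$ and $z=-x_l$, sum over $l$ and use $\nabla U(0)=0$. After integrating the second one along a ray, we obtain
\be\label{pot}
|\nabla U(x)|\le Cf(|x|),\qquad U(x)-U(0)\ge c|x|f(|x|).
\ee

\begin{lemm}\label{sep}
The airports are pairwise distinct and $P_j=\nabla U(x_j)$ for all $j$. Moreover
\begin{align}
G_j&\le C\big(r^{d+p-1}+f(r)\big)&&\hbox{if }r\ge\max\{r_j,r_{N-1}\},\label{Gbound}\\
\sigma_j&\ge c\min\big\{r_j,\big(r_jf(r_j)\big)^{1/(d+p)}\big\}&&\hbox{if }j<N.\label{sigma}
\end{align}
\end{lemm}

\begin{proof}
If $\sigma_j=0$, break ties so that $G_j>0$ and let $t\to0$ in Lemma \ref{split}. The right-hand side is $o(t)$, a contradiction. In particular $r_{N-1}>0$.

By \eqref{move} and \eqref{taylor} we have $(\nabla U(x_j)-P_j)\cdot v\ge o(|v|)$ as $v\to0$, so $P_j=\nabla U(x_j)$.

If $r\ge\max\{r_j,r_{N-1}\}$, then $\sigma_j\le2r$. Lemma \ref{split} with $t=A_0\sigma_j$ and \eqref{pot} give $G_j\le C(\sigma_j^{d+p-1}+f(r))$, whence \eqref{Gbound}. For $j<N$ we may take $r=r_j$, and \eqref{close} becomes
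$$c\,r_jf(r_j)\le C\big(\sigma_jf(r_j)+\sigma_j^{d+p}\big).$$
This implies \eqref{sigma}.
\end{proof}

The next lemma limits the size of the gaps in the sequence $(r_k)$.

\begin{lemm}\label{gap}
The inequality
$$r_k^{d+p-1}\le C\big(r^{d+p-1}+f(r)\big)$$
holds in each of the following cases:
\begin{itemize}
\item[i)] $0\le k\le N-2$ and $r=r_{k+1}$;
\item[ii)] $1\le k\le N-3$, $B_{r_k}(0)\subset\Omega$ and $r=r_{k+2}$.
\end{itemize}
\end{lemm}

\begin{proof}
There is a unit vector $e$ such that the set
$$E=\{x\in\Omega\ :\ c_1r_k\le|x|\le r_k/2,\ x\cdot e\ge|x|/2\}$$
has measure at least $cr_k^d$, where $c_1$ is a small constant. In case i) this follows from $|\Omega\cap B_{r_k/2}(0)|\ge cr_k^d$, by covering $\R^d$ with finitely many cones. In case ii) every direction works, and we take $e=-x_{k+1}/r_{k+1}$.

In both cases $\dist(x,\Sigma)\ge|x|-r$ on $E$. Indeed $x_1,\dots,x_k$, and also $x_{k+1}$ in case ii), are at distance at least $|x|$ from $x$, and the other airports have norm at most $r$.

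We may assume $16r\le c_1r_k$. Move $x_N$ to $y=8re$. Closing $x_N$ costs at most $C(r^{d+p}+rf(r))$ by \eqref{Gbound}, and the routing cost grows by at most $U(y)-U(0)\le Crf(r)$. By \eqref{cone} we have $|x-y|\le|x|-2r$ on $E$, so opening $y$ saves at least $c\,r\,r_k^{d+p-1}$. The lemma follows by optimality.
\end{proof}

\begin{lemm}\label{stiff}
For $j<N$ we have $f(r_j)\ge c\,(1-j/N)N^{-1/\beta}r_j^{s-1}$. If $q>2$, the sum $S=\sum_{l=1}^Nr_l^{q-2}$ satisfies $KS\ge cN^{-1/\beta}$.
\end{lemm}

\begin{proof}
If $q\le2$, the terms with $l>j$ give $f(r_j)\ge cK(N-j)r_j^{q-1}$, as required. If $q>2$, then $f(r)\ge KSr$, so it suffices to bound $KS$.

Fix $c_2$ such that $B_{2c_2}(0)$ has at most half the volume of $\Omega$. If $h\le c_2$, at least $ch^{-d}\ge c\lambda^{-\beta}$ airports have $r_l\ge c_2$. Hence $KS\ge c\lambda^{1-\beta}/N\ge cN^{-1/\beta}$.

If $h>c_2$, then $\lambda\ge c$ by Lemma \ref{cover}. Lemma \ref{gap} with $k=0$ shows that $r_1\ge c$ or $\lambda r_1^{q-1}\ge c$. In both cases $\lambda r_1^{q-2}\ge c$, so $KS\ge c/N\ge cN^{-1/\beta}$.
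\end{proof}

We can now show that almost all of the atom of $\mu$ comes from airports within distance $\ell_N$ of the hub. Let $k_N$ be the number of airports with $r_j>\ell_N$.

\begin{lemm}\label{count}
Let $\Theta>1$, that is, $\nu:=d-s\beta>0$.
\begin{itemize}
\item[i)] If $r\le N^{-2/\nu}$, at most $C$ airports have $r/2<r_j\le r$.
\item[ii)] For $0<\gamma<1$ and $R\le r_0$, at most $\gamma N+C\sqrt N+C\gamma^{-\beta}NR^\nu$ airports have $\ell_N<r_j\le R$.
\item[iii)] The singular part of $\mu$ is $m\delta_{\bar x}$ for some $\bar x$, and $k_N/N\to1-m$.
\end{itemize}
\end{lemm}

\begin{proof}
By \eqref{sigma} and Lemma \ref{stiff}, for $j\le(1-\gamma)N$ we have
\be\label{sigma2}
\sigma_j\ge c\min\big\{r_j,\ N^{-1/d}(\gamma r_j^s)^{1/(d+p)}\big\}.
\ee
By volume, at most $C(1+\gamma^{-\beta}Nr^\nu)$ of these indices have $r/2<r_j\le r$. Taking $\gamma=1/N$ gives i), and summing over dyadic values of $r$ gives ii).

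For iii), take any subsequence along which the hubs converge, in the original coordinates, to a point $\bar x$. By \eqref{sigma2} the airports with $j\le(1-\gamma)N$ and $r_j\ge R$ are $c_{\gamma,R}N^{-1/d}$-separated, so their contribution to $\mu$ has bounded density. Since $\gamma$ and $R$ are arbitrary, $\mu$ is absolutely continuous away from $\bar x$, and $\mu(\{\bar x\})=m$. The fraction of airports with $r_j\le R$ therefore tends to $m$ when $N\to\infty$ and then $R\to0$. Together with ii), this gives $k_N/N\to1-m$.
\end{proof}

\subsection{The mass of the hub}

The atom is already present for small positive values of $\eps$.

\begin{prop}\label{mass}
Assume that $q\le1$, or that $q>1$ and $\Theta>1$. For every $\tau>0$ there is $\eps_0>0$ such that $m\ge1-\tau$ whenever $\limsup\eps_N\le\eps_0$. In particular $m=1$ if $K$ is fixed.
\end{prop}

\begin{proof}
We use a discrete version of the competitor of \cite{bgo}: spread $n=\lceil\eps_N^\beta N\rceil$ airports evenly and put the others at one point. Its cost is at most $Cn^{-p/d}+CKNn\le CKN(\eps_N^\beta N+1)$. If $z$ is a minimum point of $U$, it follows that
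$$\sum_l|z-x_l|^q\le\frac1N\sum_{i,l}|x_i-x_l|^q\le C(\eps_N^\beta N+1).$$
So all but $CR^{-q}(\eps_N^\beta N+1)$ airports lie in $B_{R/2}(z)$. By Theorem \ref{concave}~ii) or Lemma \ref{count}~ii), we can fix $R$ so that all but $\tau N/2$ of the airports in this ball are within distance $\ell_N$ of a single point. It remains to choose $\eps_0$ with $CR^{-q}\eps_0^\beta\le\tau/2$.
\end{proof}

\section{The doubly exponential result}\label{smain}

\begin{thm}\label{thm}
Let $q>1$, assume \eqref{range}, and let $\Theta$ be given by \eqref{theta}. The airports of a minimizer of \eqref{pb} are pairwise distinct.
\begin{itemize}
\item[i)] If $\Theta>1$, then \eqref{main} holds. Moreover, if $k=k(N)<N$ and $k/N\to1-m+t$ with $0<t\le m$, the distance from the hub of the $k$-th farthest airport satisfies
$$\frac t{2d}\log\Theta-o(1)\le\frac{\log\log(1/r_k)}N\le\frac t2\log\Theta+o(1).$$
\item[ii)] If $\Theta\le1$, that is if $d=1$ and $p\le s-1$, then $D_N\ge N^{-CN}$.
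\end{itemize}
\end{thm}

By ii), the condition $\Theta>1$ is necessary for the doubly exponential behaviour. The proof of i) shows that, near the hub, it takes between $2$ and $2d$ airports to pass from distance $r$ to distance about $r^\Theta$.

The first assertion is part of Lemma \ref{sep}. Next, \eqref{sigma2} with $\gamma=1/N$ holds for every value of $\Theta$, and $s/(d+p)\le2$. Hence
\be\label{Dr}
N^{-C}r_{N-1}^2\le D_N\le2r_{N-1}.
\ee
It is therefore enough to estimate the numbers $b_k=\log(1/r_k)$ for $k<N$.

\subsection{The limsup inequality}

To use case ii) of Lemma \ref{gap} we must keep the hub away from the boundary.

\begin{lemm}\label{inside}
For $N$ large, $B_{\ell_N}(0)\subset\Omega$.
\end{lemm}

\begin{proof}
Otherwise, along a subsequence, there are unit vectors $e$ with $x\cdot e\ge-\ell_N$ on $\Omega$. The equation $\nabla U(0)=0$ gives $\sum_l|x_l|^{q-2}x_l\cdot e=0$. Each term is at least $-C\ell_N^{s-1}$, hence at most $CN\ell_N^{s-1}$. A positive term is at least $c(x_l\cdot e)^{\max\{1,q-1\}}$. So all the airports lie in a slab $\{|x\cdot e|\le w\}$, where $w\ge\ell_N$ tends to zero faster than any power of $1/N$.

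Since $\nabla V$ is odd, $\sum_jP_j=\sum_j\nabla U(x_j)=0$. Thus
$$\sum_j\int_{\Omega_j}|x-x_j|^{p-2}(x-x_j)\cdot e\,\rho\,dx=0.$$
The slab contributes at most $CNw^{\min\{p,1\}}=o(1)$ in absolute value. On the rest of $\Omega$ the integrand is positive, and it is at least $c$ on one half of a fixed ball contained in $\Omega$. This is a contradiction.
\end{proof}

Recall that $f(r)\le CNr^{s-1}$. If $\Theta\le1$, Lemma \ref{gap}~i) gives $r_{k+1}\ge N^{-C}r_k$ for $0\le k\le N-2$. With \eqref{Dr}, this proves Theorem \ref{thm}~ii).

Let $\Theta>1$ and fix $\theta>\Theta$. Lemma \ref{gap}~i) now gives $b_{k+1}\le\Theta b_k+C\log N$. Since $b_{k_N}<\sqrt N$, we get $b_k\le C\sqrt N$ for $k\le\min\{k_N+2,N-1\}$. For $k_N<k\le N-3$ we have $b_k\ge\sqrt N$, and Lemmas \ref{inside} and \ref{gap}~ii) give
$$b_{k+2}\le\Theta b_k+C\log N\le\theta b_k.$$
Consequently
$$b_k\le C\sqrt N\,\theta^{(k-k_N)_+/2}\qquad\hbox{for all }k<N.$$
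As $k_N/N\to1-m$ and $\theta>\Theta$ is arbitrary, the upper bounds in Theorem \ref{thm}~i) follow.

\subsection{The liminf inequality}

Very close to the hub an airport is pulled outwards by distant resources, so the cost of serving its cell is almost linear in its position. If two pulls form an acute angle, it pays to merge the two cells and to send the spare airport to the hub. A merging argument of this kind is used by Khot and Naor \cite{kn} for partitions that maximize a sum of squared Gaussian moments.

We combine it with a classical fact \cite{ra}: at most $2d$ nonzero vectors of a $d$-dimensional Euclidean space have pairwise nonpositive scalar products. (Project along one of them. At most one other projects to zero, the projections still have nonpositive products, and one concludes by induction.)

\begin{prop}\label{cascade}
Let $1<\theta<\Theta$. There is $n_0>2d$, independent of $N$, such that
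$$r_{k+2d}\le r_k^\theta\qquad\hbox{whenever }k_N<k\le N-n_0.$$
\end{prop}

\begin{proof}
Otherwise there is a sequence of minimizers and of indices $k$ with
$$n:=N-k\to\infty,\qquad r_k\le\ell_N,\qquad r_{k+2d}>r_k^\theta.$$
The symbols $o(\cdot)$ and $O(\cdot)$ refer to this sequence. Any positive power of $r_k$, multiplied by any power of $N$, tends to zero. Put $J=\{k,\dots,k+2d\}$.

\medskip
{\it Step 1: the routing cost near the hub.} We claim that, along a subsequence, there are numbers $a\ge N^{-C}$ and a fixed positive definite matrix $H$ with the following property. If $\Phi(x)=\frac1s(x\cdot Hx)^{s/2}$, then for every $j\in J$ and every fixed $R$
\be\label{blow}
\sup_{|x|\le Rr_j}|\nabla U(x)-a\nabla\Phi(x)|=o(ar_j^{s-1}),\qquad Kr_j^{q-1}=o(ar_j^{s-1}).
\ee

If $q=2$, then $\nabla U(x)=4KNx$, and we take $a=4KN$ and $H=\mathrm{Id}$.

If $q>2$, take $a=KS$, which is at least $cN^{-1/\beta}$ by Lemma \ref{stiff}. The eigenvalues of $D^2U(0)/a$ lie in $[2q,2q(q-1)]$, and we let $H$ be a limit of these matrices. For $|x|\le Rr_k$,
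$$|D^2U(x)-D^2U(0)|\le CKN|x|^{\min\{1,q-2\}}=o(a).$$
Also $Kr_k^{q-2}=o(a)$, so \eqref{blow} holds.

If $q<2$, take $a=2qKn$ and $H=\mathrm{Id}$. For $|x|\le Rr_j$ write
$$\nabla U(x)=2K\sum_l\big(\nabla V(x-x_l)-\nabla V(-x_l)\big).$$
By Lemma \ref{count}~i), $r_l/r_j\to0$ uniformly for $l>k+\sqrt n$. Since $\nabla V$ is H\"older continuous of exponent $q-1$, each of these $n-o(n)$ terms equals $\nabla V(x)+o(r_j^{q-1})$. Any other term is $O(r_j(r_j+r_l)^{q-2})$, and we divide these terms into three groups.
\begin{itemize}
\item Those with $k\le l\le k+\sqrt n$ add up to $O(\sqrt n\,r_j^{q-1})$.
\item Those with $l<k$ and $r_l\le N^{-2/\nu}$ add up to $O(r_jr_k^{q-2})=O(r_j^{q-1})$, by Lemma \ref{count}~i) and a geometric series.
\item Those with $r_l>N^{-2/\nu}$ add up to $O(N^Cr_j)=o(r_j^{q-1})$.
\end{itemize}
Hence $\nabla U(x)=2Kn\nabla V(x)+o(Knr_j^{q-1})$. As $n\to\infty$, this gives \eqref{blow}.

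\medskip
{\it Step 2: the location cost near the hub.} For $j\in J$ let $\xi_j=\nabla\Phi(x_j)$, whose length is comparable to $r_j^{s-1}$. Since $r_j>r_k^\theta$ and $\theta(s-1)<d+p-1$, we have
$$r_k^{d+p-1}=o(ar_j^{s-1}).$$
By \eqref{pot} and \eqref{blow}, $f(r_j)\le C(U(x_j)-U(0))/r_j=O(ar_j^{s-1})$. Lemma \ref{sep} then gives $G_j=O(ar_j^{s-1})$ and $P_j=a\xi_j+o(ar_j^{s-1})$. Using \eqref{taylor} with $A\to\infty$ slowly enough, we obtain
\be\label{lin}
L_j(v)=-a\,\xi_j\cdot v+o(ar_j^{s-1}|v|)\qquad\hbox{for }|v|=O(r_k).
\ee

\medskip
{\it Step 3: merging two cells.} Let $s'=s/(s-1)\ge2$ and $\langle\xi,\eta\rangle=\xi\cdot H^{-1}\eta$, with norm $\|\cdot\|$. The Legendre transform of $\Phi$ is $\Phi^*(\xi)=\|\xi\|^{s'}/s'$. Fix $i<j$ in $J$, so that $r_j\le r_i$, and set
$$y=\nabla\Phi^*(\xi_i+\xi_j),\qquad T=r_ir_j^{s-1}.$$
We have $x_i=\nabla\Phi^*(\xi_i)$ and $|D^2\Phi^*(\xi)|\le C|\xi|^{s'-2}$. Therefore
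$$|y-x_i|\le Cr_i^{2-s}r_j^{s-1}\le Cr_i,$$
and the quantities $r_i^{s-1}|y-x_i|$, $r_j^{s-1}|y-x_j|$ and $r_j^s$ are all $O(T)$.

Move $x_j$ to the origin, then move $x_i$ to $y$, and serve both $\Omega_i$ and $\Omega_j$ from $y$. By \eqref{lin} the location cost changes by at most
$$-a\,\xi_i\cdot(y-x_i)-a\,\xi_j\cdot(y-x_j)+o(aT).$$
By \eqref{move} and \eqref{blow} the first move changes the routing cost by at most $-a\Phi(x_j)+o(aT)$. It also modifies $\nabla U$ on the segment $[x_i,y]$, but only by $O(Kr_i^{q-1})=o(ar_i^{s-1})$. So the second move changes the routing cost by at most $a\Phi(y)-a\Phi(x_i)+o(aT)$.

The sum of the three contributions is nonnegative. Using the identity $\Phi^*(\nabla\Phi(x))=x\cdot\nabla\Phi(x)-\Phi(x)$ at $x_i$, $x_j$ and $y$, we find
$$\Phi^*(\xi_i+\xi_j)-\Phi^*(\xi_i)-\Phi^*(\xi_j)\le o(T).$$
The function $t\mapsto t^{s'/2}$ is convex and superadditive on $[0,\infty)$. Hence, if $\langle\xi_i,\xi_j\rangle\ge0$, the left-hand side is at least $\|\xi_i\|^{s'-2}\langle\xi_i,\xi_j\rangle$. Since $T$ is comparable to $\|\xi_i\|^{s'-1}\|\xi_j\|$, in all cases
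$$\frac{\langle\xi_i,\xi_j\rangle}{\|\xi_i\|\,\|\xi_j\|}\le o(1).$$
Along a subsequence, the vectors $\xi_j/\|\xi_j\|$ with $j\in J$ converge to $2d+1$ unit vectors with pairwise nonpositive scalar products. This is impossible.
\end{proof}

The sequence $(b_k)$ is nondecreasing, and $b_k\ge\sqrt N$ for $k>k_N$. Proposition \ref{cascade} therefore gives
$$b_k\ge c_\theta\,\theta^{(k-k_N)/(2d)}\qquad\hbox{for }k_N<k<N.$$
If $m>0$, the lower bounds in Theorem \ref{thm}~i) follow from $k_N/N\to1-m$ and \eqref{Dr}, on letting $\theta\to\Theta$. If $m=0$, the first inequality in \eqref{main} holds because $D_N\to0$. The proof of Theorem \ref{thm} is complete.

\section{Some examples}\label{sex}

\begin{exam}
Let $\Omega=[-1,1]$, $\rho=1$ and $p=q=2$, so that $\Theta=2$ and $C_{2,1}=1/12$. Take $K=N^{-4}/(12\eps)$ with $\eps$ fixed. By \cite{bjr}, the location cost multiplied by $12N^2$, seen as a function of $\mu_N$, $\Gamma$-converges to $\int u^{-2}dx$. The routing term is continuous, so $\mu$ minimizes \eqref{Feps}.

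If $z$ is the barycenter of $\mu$ and $b\ge0$, pointwise minimization in $u$ gives
\begin{align*}
F_\eps(\mu)+2b&=\eps\int_{-1}^1u^{-2}dx+2\int\big((x-z)^2+b\big)\,d\mu\\
&\ge3\eps^{1/3}\int_{-1}^1\big((x-z)^2+b\big)^{2/3}dx\ge3\eps^{1/3}\int_{-1}^1(x^2+b)^{2/3}dx.
\end{align*}
Equality holds exactly when $z=0$, $u=\eps^{1/3}(x^2+b)^{-1/3}$, and the singular part of $\mu$ is carried by $\{x^2+b=0\}$. For $b=0$ this density has mass $6\eps^{1/3}$. If $6\eps^{1/3}>1$, a suitable $b>0$ makes its mass equal to $1$. Hence $m=(1-6\eps^{1/3})_+$, and
$$\lim_{N\to\infty}\frac{\log\log(1/D_N)}N=\frac{\log2}2\,\big(1-6\eps^{1/3}\big)_+.$$
The limit is positive precisely for $\eps<1/216$.
\end{exam}

\begin{exam}
Let $d=2$ and let $K$ be fixed, so that $m=1$. For $p=q=2$, problem \eqref{pb} is $N$-means clustering with a penalty on the variance of the centers. Here $\Theta=3$, and for all admissible $\Omega$ and $\rho$
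$$\exp\big(-3^{N/2+o(N)}\big)\le D_N\le\exp\big(-3^{N/4+o(N)}\big).$$
For the exponent $q=0.7$, which \cite{bgo} derives from airfreight costs, Theorem \ref{concave} applies instead, and all but $o(N)$ airports occupy the same point.
\end{exam}

\section{Conclusions}

The same Dirac mass in the limit problem stands for two different arrangements of the airports. For $q\le1$ it is one site with high multiplicity. For $q>1$ and $\Theta>1$ it is a sequence of distinct sites, whose distance from the hub is raised to a power close to $\Theta$ after every $2$ to $2d$ steps.

The rate is exact in dimension one. For $d\ge2$ we have determined it only up to a factor $d$, and we have not proved that the limit in \eqref{main} exists. We do not know whether its value can depend on $\Omega$ and $\rho$ other than through $m$.

\begin{thebibliography}{99}

\bib{bjr}{G.~Bouchitt\'e, C.~Jimenez, M.~Rajesh}{Asymptotique d'un probl\`eme de positionnement optimal}{C. R. Math. Acad. Sci. Paris {\bf335} (2002), 853--858}

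\bib{bgo}{G.~Buttazzo, S.~Guarino Lo Bianco, F.~Oliviero}{Optimal location problems with routing cost}{Discrete Contin. Dyn. Syst. {\bf34} (2014), 1301--1317}

\bib{cddfh}{J.A.~Carrillo, M.G.~Delgadino, J.~Dolbeault, R.L.~Frank, F.~Hoffmann}{Reverse Hardy--Littlewood--Sobolev inequalities}{J. Math. Pures Appl. {\bf132} (2019), 133--165}

\bib{cdfl}{J.A.~Carrillo, M.G.~Delgadino, R.L.~Frank, M.~Lewin}{Fast diffusion leads to partial mass concentration in Keller--Segel type stationary solutions}{arXiv:2012.08586}

\bib{glp}{S.~Graf, H.~Luschgy, G.~Pag\`es}{The local quantization behavior of absolutely continuous probabilities}{Ann. Probab. {\bf40} (2012), 1795--1828}

\bib{gr}{P.M.~Gruber}{Optimum quantization and its applications}{Adv. Math. {\bf186} (2004), 456--497}

\bib{kn}{S.~Khot, A.~Naor}{Approximate kernel clustering}{Mathematika {\bf55} (2009), 129--165}

\bib{pp}{P.~Pegon, M.~Petrache}{Optimal quantization with branched optimal transport distances}{arXiv:2309.08677}

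\bib{ra}{R.A.~Rankin}{The closest packing of spherical caps in $n$ dimensions}{Proc. Glasgow Math. Assoc. {\bf2} (1955), 139--144}

\end{thebibliography}

\end{document}
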